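\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathrm{W}_2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Gradient-Free Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stein discrepancies use the gradient of a log-density to assess and fit statistical models that cannot be normalised.
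Gradient-free Stein discrepancies use density values instead, but they deteriorate with the dimension, depend on the choice of a surrogate distribution, and do not directly permit parameter estimation.
This paper determines what is lost when the gradient is given up.
For smooth, strongly log-concave models on $\R^d$, estimating the coefficient of one bounded statistic from independent samples and their unnormalised density values takes $\exp\{\Theta(d^{1/3}(\log d)^{2/3})\}$ samples, whereas with gradients the number does not depend on $d$.
The lower bound holds for every estimator, and the upper bound is attained by a gradient-free Stein identity with a learned surrogate.
A similar sample size allows a gradient-free discrepancy to approximate the Wasserstein distance to the target within dimension-free factors.
\end{abstract}

\section{Introduction}
\label{sec: intro}

A Stein discrepancy compares a sample with an unnormalised model $p$ by evaluating $\nabla \log p$ at the sample points \citep{gorham2015,chwialkowski2016,liu2016,gorham2017}.
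The same gradients drive score matching \citep{hyvarinen2005} and minimum Stein discrepancy estimation \citep{barp2019}; see \citet{liu2026} for a recent account.
Gradients can be much harder to obtain than values, for instance when the model contains a differential equation.
This led \citet{fisher2022} to build a discrepancy from the operator of \citet{han2018}, which differentiates a surrogate density $q$ and corrects the mismatch with the weight $q/p$.
They gave conditions under which this discrepancy detects and controls convergence in each fixed dimension.

Three difficulties remained.
Performance deteriorated as the dimension $d$ increased, no optimal choice of $q$ was known, and dependence on the normalisation constant excluded estimation and composite testing.
These raise a common question: are they defects of one construction, or is information lost when gradients at the sample points are replaced by values?
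We know of no earlier lower bound that separates all gradient-free methods from gradient-based ones, and of no gradient-free guarantee of this kind that is subexponential in $d$ over a nonparametric class of models.

The question is answered here for smooth, strongly log-concave models, in terms of the quantity
$$
\Lambda := d^{1/3} (\log d)^{2/3} .
$$
With fewer than $e^{c\Lambda}$ independent samples, no gradient-free method can detect even a fixed departure from the model in one known direction, although a number of gradients independent of $d$ would reveal it.
With more than $e^{C\Lambda}$ samples, a gradient-free Stein identity estimates the size of that departure with error $n^{-c}$.
So the loss of information is real and superpolynomial, but it is far smaller than the exponential cost associated with Gaussian surrogates.
Moreover, an extra factor $(\log d)^{1/3}$ in the exponent suffices to detect departures in all directions at once, in Wasserstein distance.
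The upper bounds rest on a dimension-free linearisation theorem, which shows that the Wasserstein distance between two such distributions is equivalent to a seminorm of their log-density ratio.

\paragraph{Outline}
The setting and the main theorems are in \Cref{sec: methods}.
The surrogate and the discrepancy are constructed in \Cref{sec: implementation}, and are applied to estimation and composite testing in \Cref{sec: applications}.
\Cref{sec: conclusion} lists what remains open, and proofs are deferred to \Cref{sec: proofs}.

\section{Methods}
\label{sec: methods}

We specify the available information (\Cref{subsec: setting}), state the sample size threshold (\Cref{subsec: threshold}), and then treat convergence detection and control (\Cref{subsec: control}).

\paragraph{Real Analytic Notation}
The Euclidean and operator norms are both written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\Lip(f)$ is the Lipschitz constant of $f$.
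The letters $c$ and $C$ stand for positive constants that may change between occurrences.
They depend only on the parameters $\kappa$ and $v_0$ introduced below, and never on $d \geq 2$.
We write $A \asymp B$ if $cA \leq B \leq CA$.

\paragraph{Probabilistic Notation}
A distribution is identified with its density, $\mu(f) := \int f \dd\mu$, and $\delta(x)$ is the point mass at $x$.
Set $\gamma := \cN(0,I)$ and $\mu_s := \mu * \cN(0,sI)$.
The quadratic Wasserstein distance is $\W$ and the Kullback--Leibler divergence is $\KL(\mu\|\nu) := \mu(\log(\mu/\nu))$.

\subsection{Gradient-Free Procedures}
\label{subsec: setting}

Fix $\kappa > 1$ throughout.

\begin{definition}[Well-Conditioned Distributions]
Let $\cL_\kappa$ consist of the probability densities $e^{-V}$ on $\R^d$ with $\kappa^{-1} I \preceq \nabla^2 V \preceq \kappa I$, meaning that $V - \|x\|^2/(2\kappa)$ and $\kappa\|x\|^2/2 - V$ are convex.
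Let $\cC_\kappa$ consist of the members of $\cL_\kappa$ whose mean has norm at most $\sqrt{\kappa d}$.
\end{definition}

\begin{definition}[Gradient-Free Procedure]
\label{def: procedure}
Let $\tilde{p}$ be an unknown positive multiple of an unknown density $p$, and let $x_1,\dots,x_n$ be independent samples from an unknown distribution $\pi$.
A \emph{gradient-free procedure} is a measurable, possibly randomised, function of the data $(x_i,\tilde{p}(x_i))_{i=1}^n$.
\end{definition}

\noindent
For a given surrogate $q$, these are the data required by the gradient-free Stein operator
$$
\mathcal{S}_{p,q} h = \frac{q}{p} \left( \nabla \cdot h + h \cdot \nabla \log q \right) .
$$
\citet{fisher2022} showed that the associated kernel discrepancy is, up to a scalar factor, the canonical kernel Stein discrepancy between $q$ and the reweighted distribution
\begin{align}
\bar{\pi} \propto \pi \, (q/p)^a \label{eq: reweight}
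\end{align}
with $a = 1$.
Our procedures also reweight the sample as in \eqref{eq: reweight} and compare the result with $q$.

\subsection{The Sample Size Threshold}
\label{subsec: threshold}

The simplest estimation problem has one parameter.
Let $t : \R^d \to \R$ be a known, twice continuously differentiable statistic such that, for some $v_0 > 0$,
\begin{align}
\|\nabla t\| \leq 1, \qquad \|\nabla^2 t\|_F \leq 1, \qquad \Var_\mu(t) \geq v_0 \quad \text{for all } \mu \in \cC_\kappa . \label{eq: statistic}
\end{align}
Examples\footnote{Under $\mu \in \cL_\kappa$, the coordinate $e_1 \cdot x$ has variance at most $\kappa$ and density at most $\sqrt{\kappa}$. In both examples this gives the variance bound on all of $\cL_\kappa$, with $v_0$ depending only on $\kappa$.} are $t(x) = e_1 \cdot x$ and $t(x) = \sin(e_1 \cdot x)$.
Consider the exponential family
$$
p_\vartheta \propto \tilde{p} \, e^{\vartheta t}, \qquad \vartheta \in \R ,
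$$
and suppose that the samples come from $\pi = p_\theta$.
Let $\mathcal{M}$ be the set of pairs $(\tilde{p},\theta)$ for which both $p_0$ and $p_\theta$ belong to $\cC_\kappa$.
If gradients are observed, score matching solves this problem at a cost that is independent of $d$:

\begin{proposition}[Estimation With Gradients]
\label{prop: gradient}
There is a function $\tilde{\theta}$ of $(x_i, \nabla \log \tilde{p}(x_i))_{i=1}^n$ such that $\Prob(|\tilde{\theta} - \theta| > \varepsilon) \leq C/(n\varepsilon^2)$ for all $(\tilde{p},\theta) \in \mathcal{M}$ and $\varepsilon \in (0,1]$.
\end{proposition}

\noindent
The main result of the paper describes the same problem without gradients.

\begin{theorem}[Estimation Without Gradients]
\label{thm: threshold}
There are constants $c,C,\theta_0 > 0$ for which the following hold whenever $d \geq C$ and $t$ satisfies \eqref{eq: statistic}.
Put $\theta_* := \theta_0$ if $|t| \leq 1$ everywhere, and $\theta_* := \Lambda^{-1/2}$ otherwise.
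\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\log n \geq C\Lambda$, then the gradient-free estimator $\hat{\theta}$ of \Cref{subsec: estimator} satisfies
$$
\sup_{(\tilde{p},\theta) \in \mathcal{M}} \Prob\big( |\hat{\theta} - \theta| > n^{-c} \big) \leq n^{-c} .
$$
\item If $\log n \leq c\Lambda$, then for each $\theta \in [-\theta_*,\theta_*]$ there is a random $\tilde{p}$, always satisfying $(\tilde{p},\theta) \in \mathcal{M}$, for which the marginal law of the data is within total variation distance $e^{-c\Lambda}$ of a law that does not depend on $\theta$.
Consequently every gradient-free estimator $\check{\theta}$ satisfies
$$
\sup_{(\tilde{p},\theta) \in \mathcal{M}} \Prob\big( |\check{\theta} - \theta| \geq \theta_*/2 \big) \geq \tfrac{1}{2} - e^{-c\Lambda} ,
$$
and every gradient-free test of $\theta = 0$ against $\theta = \theta_*$ has worst-case error probabilities summing to at least $1 - 2e^{-c\Lambda}$.
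\end{enumerate}
\end{theorem}

\noindent
Hence, for every accuracy between $e^{-\Lambda}$ and $\theta_*/3$, the smallest sample size that achieves this accuracy with probability $2/3$, uniformly over $\mathcal{M}$, satisfies $\log n \asymp \Lambda$.
The lower bound holds however close $\kappa$ is to $1$, so it is unrelated to multimodality or poor conditioning.

\begin{remark}[Side Information]
\label{rem: side}
The models in \Cref{thm: threshold}(ii) satisfy $\tilde{p} = \gamma$ on the ball $\|x\| \leq \sqrt{d}/4$, so their Laplace approximation is exactly $\gamma$.
The lower bound is proved for procedures that are told this, and that also receive $n$ independent draws from $\gamma$ together with the values of $\tilde{p}$ at these draws.
It therefore covers the Laplace surrogate recommended by \citet{fisher2022}, and noise-contrastive estimation \citep{gutmann2010} with $\gamma$ as the noise distribution.
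\end{remark}

\subsection{Convergence Detection and Control}
\label{subsec: control}

Why should the distance from $\bar{\pi}$ to $q$ say anything about the distance from $\pi$ to $p$?
The argument of \citet{fisher2022} uses a pointwise lower bound on $q/p$, which need not exist and otherwise can be exponentially small in $d$.
Our starting point is that \eqref{eq: reweight} is a linear relation between log-densities.
The next theorem converts such relations into inequalities between distances.

\begin{theorem}[Linearisation]
\label{thm: linear}
For each $\mu \in \cL_\kappa$ there is a seminorm $|\cdot|_\mu$ on the functions with Lipschitz gradient, vanishing on constants, such that for every $\nu \in \cL_\kappa$
$$
\W(\mu,\nu) \asymp \left| \log \frac{\mu}{\nu} \right|_\mu
\qquad \text{and} \qquad
\KL(\mu\|\nu) \asymp \Var_\mu\left( \log \frac{\mu}{\nu} \right) .
$$
\end{theorem}

\noindent
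Relations of this type are familiar when $\nu$ is infinitesimally close to $\mu$.
Here they hold globally, even if $\mu$ and $\nu$ are almost mutually singular.

Two consequences will be used.
First, $\log(\bar{\pi}/\pi)$ equals $a\log(\pi/p) - a\log(\pi/q)$ up to a constant.
If $\pi,p,q,\bar{\pi} \in \cL_\kappa$ and $a \in (0,1]$, the triangle inequalities for $|\cdot|_\pi$ and $\W$ therefore give
\begin{align}
c\,a\,\W(\pi,p) - C\,\W(\pi,q) \;\leq\; \W(\bar{\pi},q) \;\leq\; C\,a\,\W(\pi,p) + C\,\W(\pi,q) . \label{eq: control}
\end{align}
Second, if $\mu \in \cL_\kappa$ and $\Lip(\nabla g) \leq 1/(2\kappa)$, then $\nu \propto \mu e^g$ belongs to $\cL_{2\kappa}$, and so
\begin{align}
\log \mu\big( e^{g - \mu(g)} \big) = \KL(\mu\|\nu) \leq C \, \Var_\mu(g) . \label{eq: mgf}
\end{align}
This bounds moments of the weights in \eqref{eq: reweight}.
Together, \eqref{eq: control} and \eqref{eq: mgf} lead to a finite-sample guarantee in which $\pi$ is not restricted to a parametric family.

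\begin{theorem}[Convergence Detection and Control]
\label{thm: discrepancy}
Let $\varepsilon \in (0,1]$ and $\log n \geq C (d/\varepsilon^2)^{1/3} \log d$.
The gradient-free statistic $\mathrm{D}_n$ of \Cref{def: discrepancy} is unchanged when $\tilde{p}$ is multiplied by a constant, and for all $\pi,p \in \cC_\kappa$ it satisfies
$$
c \, \W(\pi,p) - \varepsilon \;\leq\; \mathrm{D}_n \;\leq\; C \, \W(\pi,p) + \varepsilon
$$
with probability at least $1 - Cn^{-1/4}$.
\end{theorem}

\noindent
The right inequality is convergence detection and the left is convergence control.
For $t(x) = \sin(e_1 \cdot x)$ and $(\tilde{p},\theta_0) \in \mathcal{M}$ we have $\W(p_{\theta_0},p_0) \geq p_{\theta_0}(t) - p_0(t) = \int_0^{\theta_0} \Var_{p_\vartheta}(t) \dd\vartheta \geq v_0\theta_0$.
Thus, for small fixed $\varepsilon$, \Cref{thm: threshold}(ii) shows that no gradient-free statistic can reduce the requirement on $\log n$ by more than a factor of order $(\log d)^{1/3}$.

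\begin{remark}[Related Work]
Reweighting a sample from $p$ by $q/p$ goes back at least to \citet{gelfand1994}, and \citet{chatterjee2018} related the cost of importance weighting to a Kullback--Leibler divergence.
\citet{lee2023} showed that noise-contrastive estimation with Gaussian noise can be exponentially inefficient.
These results concern particular estimators, while \Cref{thm: threshold}(ii) concerns all of them.
The comparison of $\W$ with a negative Sobolev norm in \citet{peyre2018} involves the difference of the densities, and a two-sided comparison there requires pointwise density bounds.

The possibility of learning such distributions from subexponentially many samples is not claimed as new.
Bounds of that kind are obtained by moment matching in \citet{learning2026}, and \citet{bizeul2025} use polynomial approximation to study entropy and regression for Lipschitz functions.
\Cref{prop: learn} below is a version suited to our needs, which accepts weighted samples and returns a member of $\cC_\kappa$.
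Learning $\pi$ does not by itself give our theorems, since $p$ is also unknown and no samples from it are available.
\end{remark}

\section{Implementation Detail}
\label{sec: implementation}

The reweighting \eqref{eq: reweight} involves a surrogate $q$ and an exponent $a$.
Both are chosen from the data, which are split into three blocks of size $\lfloor n/3 \rfloor$.

\subsection{Choice of $q$}
\label{subsec: q}

A Gaussian surrogate is not accurate enough.
If $p$ is the product of $d$ copies of a non-Gaussian density, then superadditivity shows that the infimum of $\KL(q\|p)$ over Gaussian $q$ grows linearly in $d$.
The second moment of the weights, $p((q/p)^2) \geq e^{\KL(q\|p)}$, is then exponentially large.
We instead learn $q$ in Wasserstein distance, and rely on the following reverse transport inequality.

\begin{proposition}
\label{prop: reverse}
For $\mu,\nu \in \cC_\kappa$ we have $\KL(\mu\|\nu) \leq C d^{1/3} \, \W(\mu,\nu)^{4/3}$.
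\end{proposition}

\noindent
On $\cC_\kappa$ this sharpens the bound of order $\sqrt{d}\,\W$ that follows from \citet{polyanskiy2016}.
For $\eta \in (0,\sqrt{d}]$, write $\ell(\eta) := (d/\eta^2)^{1/3} \log d$.

\begin{proposition}[Learning From Weighted Samples]
\label{prop: learn}
For each $\eta \in (0,\sqrt{d}]$ there is a measurable map $\Pi_{\kappa,\eta}$ from finitely supported distributions to $\cC_\kappa$ with the following property.
Let $\pi,\mu \in \cC_\kappa$, $w := \mu/\pi$ and $\pi(w^4) \leq e^M$.
Let $x_1,\dots,x_n$ be independent samples from $\pi$, and let $\hat{\mu} \propto \sum_i w(x_i)\delta(x_i)$.
If $\log n \geq C(\ell(\eta) + M)$, then $\W(\Pi_{\kappa,\eta}\hat{\mu},\mu) \leq C\eta$ with probability at least $1 - n^{-1/4}$.
\end{proposition}

\noindent
The \emph{learned surrogate at resolution $\eta$} is the image $q$ under $\Pi_{\kappa,\eta}$ of the empirical distribution of the first block.
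If $\log n \geq C\ell(\eta)$, then by the last two propositions
\begin{align}
\W(q,\pi) \leq C\eta, \qquad \KL(q\|\pi) + \KL(\pi\|q) \leq C d^{1/3}\eta^{4/3} \label{eq: surrogate}
\end{align}
with probability at least $1 - Cn^{-1/4}$.
This explains the threshold.
On the scale of $\log n$, learning $q$ costs $\ell(\eta)$ and reweighting from $\pi$ to $q$ costs $d^{1/3}\eta^{4/3}$.
The two costs agree when $\eta^2 = \log d$, and their common value is $\Lambda$.

\subsection{Choice of $a$}
\label{subsec: a}

When $p$ is far from $\pi$, the weights $q/p$ can degenerate however well $q$ approximates $\pi$.
In view of \eqref{eq: mgf}, this is prevented by tempering them according to the variance of their logarithm.

\begin{definition}[Tempered Gradient-Free Discrepancy]
\label{def: discrepancy}
Let $\eta := c_0\varepsilon$ and $L := d^{1/3}\eta^{4/3}$, and let $q$ be the learned surrogate at resolution $\eta$.
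Let $\hat{v}$ be the unbiased sample variance of $\log(q/\tilde{p})$ on the second block.
Set
$$
a := \frac{1}{8\kappa^2}\sqrt{\frac{L}{L + \hat{v}}}, \qquad
\hat{\mu} \propto \sum_{i \in \text{\normalfont block 3}} \left( \frac{q(x_i)}{\tilde{p}(x_i)} \right)^{a} \delta(x_i), \qquad
\mathrm{D}_n := \frac{1}{a}\, \W\big( \Pi_{\kappa',\eta}\hat{\mu} , q \big) .
$$
The constants $c_0 \in (0,1]$ and $\kappa' \geq 2\kappa$ depend only on $\kappa$, and are fixed in the proof of \Cref{thm: discrepancy}.
\end{definition}

\subsection{Limitations}
\label{subsec: limits}

The results concern sample size only.
The map $\Pi_{\kappa,\eta}$ is defined through a very large finite family of test functions, $\mathrm{D}_n$ is not a kernel discrepancy, and no efficient algorithm is claimed.
The lower bound relies on the samples being independent and on the information in \Cref{def: procedure} and \Cref{rem: side}.
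It does not cover a user who can evaluate $\tilde{p}$ accurately at chosen points beside each $x_i$, since finite differences would then recover the derivatives used in \Cref{prop: gradient}.
The practical lesson is that such additional evaluations can be worth far more than additional samples.

\section{Applications}
\label{sec: applications}

We return to the two tasks that \citet{fisher2022} identified as being outside the reach of their discrepancy.

\subsection{Gradient-Free Stein Estimation}
\label{subsec: estimator}

Let $q$ be the learned surrogate at resolution $\eta = \sqrt{\log d}$, and put $\bar{t} := t - q(t)$.
The estimator $\hat{\theta}$ in \Cref{thm: threshold}(i) is the root $\vartheta$ of
\begin{align}
\sum_{i \in \text{block 2}} \frac{q(x_i)}{\tilde{p}(x_i)} \, e^{-\vartheta \bar{t}(x_i)} \, \bar{t}(x_i) = 0 , \label{eq: estimator}
\end{align}
with $\hat{\theta} := 0$ if there is no unique root.
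If $h$ solves the Stein equation $\mathcal{S}_{q,q}h = \bar{t}$, then \eqref{eq: estimator} is the empirical form of the identity $\pi(\mathcal{S}_{p_\vartheta,q}h) = 0$.
The normalisation constant of $p_\vartheta$ multiplies every term, so it does not affect the root.

With a uniform reference distribution in place of $q$, equations of this form arise in interaction screening \citep{vuffray2016,shah2021}.
A nonparametric density estimate was used to fit unnormalised models, in fixed dimension, by \citet{uehara2020}.
\Cref{thm: threshold} shows that, with the present choice of $q$, the sample size is optimal up to the constant in the exponent.

\subsection{General Models and Composite Testing}
\label{subsec: composite}

Since $\mathrm{D}_n$ ignores normalisation constants, its values can be compared across models.
Neither an exponential family nor a correctly specified model is needed.

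\begin{proposition}
\label{prop: composite}
In the setting of \Cref{thm: discrepancy}, let $(p_\vartheta)_{\vartheta \in \Theta} \subset \cC_\kappa$ with $|\Theta| \leq n^{1/8}$.
Let $\mathrm{D}_n(\vartheta)$ be computed from any unnormalised version of $p_\vartheta$, let $\hat{\vartheta}$ minimise $\mathrm{D}_n(\vartheta)$, and put $W_* := \min_\vartheta \W(\pi,p_\vartheta)$.
With probability at least $1 - Cn^{-1/8}$,
$$
cW_* - \varepsilon \leq \mathrm{D}_n(\hat{\vartheta}) \leq CW_* + \varepsilon
\qquad \text{and} \qquad
\W(\pi,p_{\hat{\vartheta}}) \leq C(W_* + \varepsilon) .
$$
\end{proposition}

\noindent
Rejecting when $\mathrm{D}_n(\hat{\vartheta}) > \varepsilon$ therefore tests the composite null $W_* = 0$ against $W_* \geq C\varepsilon$.
A continuous family can be replaced by an $\varepsilon$-net in $\W$ of the permitted size, with the threshold increased by a constant factor.

\section{Conclusion}
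\label{sec: conclusion}

For well-conditioned log-concave models, replacing gradients at independent sample points by density values raises the cost of estimating one parameter from a constant to $\exp\{\Theta(d^{1/3}(\log d)^{2/3})\}$ samples.
Some deterioration with dimension is thus unavoidable for every gradient-free discrepancy, and the gradient-free Stein operator with a learned surrogate incurs no more of it than is necessary.
We have not obtained an efficient algorithm, tracked the dependence on $\kappa$, or matched the logarithmic factor in \Cref{thm: discrepancy} with a lower bound.
Our choice of $q$ is optimal for estimation; the best $q$ for Stein importance sampling is a different question and is not addressed.

\appendix

\section{Proofs}
\label{sec: proofs}

The upper bounds are proved first and the lower bound last.
Three standard facts about $\mu,\nu \in \cL_\kappa$ will be used.
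\begin{enumerate}[label=(F\arabic*),leftmargin=35pt]
\item The logarithmic Sobolev inequality $\KL(\lambda\|\mu) \leq \frac{\kappa}{2}\lambda(\|\nabla\log(\lambda/\mu)\|^2)$ holds.
It implies $\W(\lambda,\mu)^2 \leq 2\kappa\,\KL(\lambda\|\mu)$, the Poincar\'e inequality $\Var_\mu(f) \leq \kappa\,\mu(\|\nabla f\|^2)$, and $\mu(e^{u(f - \mu(f))}) \leq e^{\kappa u^2/2}$ when $\Lip(f) \leq 1$ \citep{bakry2014}.
In particular, members of $\cC_\kappa$ have second moment at most $2\kappa d$.
\item The Hessian of $-\log\mu_s$ lies between $(\kappa + s)^{-1}I$ and $\kappa I$, by the Brascamp--Lieb and Cram\'er--Rao inequalities.
Thus $\mu_s \in \cL_{\kappa+1}$ for $s \leq 1$.
\item The optimal transport (Brenier) map $S$ from $\mu$ to $\nu$ is the gradient of a convex function, and both $S$ and $S^{-1}$ are $\kappa$-Lipschitz \citep{caffarelli2000}.
Thus $\nabla S$ is symmetric and $\kappa^{-1}I \preceq \nabla S \preceq \kappa I$ almost everywhere.
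\end{enumerate}

\begin{proof}[Proof of \Cref{prop: gradient}]
Take the score matching estimator
$$
\tilde{\theta} := - \frac{\sum_i (\Delta t + \nabla t \cdot \nabla\log\tilde{p})(x_i)}{\sum_i \|\nabla t(x_i)\|^2},
\qquad \text{for which} \qquad
\theta - \tilde{\theta} = \frac{n^{-1}\sum_i (\mathcal{S}_{\pi,\pi}\nabla t)(x_i)}{n^{-1}\sum_i \|\nabla t(x_i)\|^2} .
$$
Write $\pi = e^{-V}$.
Integration by parts shows that $\mathcal{S}_{\pi,\pi}\nabla t$ has mean zero and variance $\pi(\|\nabla^2 t\|_F^2 + \nabla t^\top \nabla^2 V \nabla t) \leq 1 + \kappa$.
The last denominator has variance at most $1/n$ and, by the Poincar\'e inequality, mean at least $v_0/\kappa$.
Apply Chebyshev's inequality to the numerator and to the denominator.
\end{proof}

The proof of \Cref{thm: linear} uses two comparisons between transport and entropy.
The first is based on a change of variables familiar from \citet{cordero2002}, and the second on the dissipation of Wasserstein distance studied by \citet{bolley2012}.
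For a vector field $u$, put $\|u\|_{H^1(\lambda)}^2 := \lambda(\|u\|^2 + \|\nabla u\|_F^2)$.

\begin{proposition}
\label{prop: sobolev}
Let $\lambda,\mu,\nu \in \cL_\kappa$, and let $T_\mu$ and $T_\nu$ be the Brenier maps from $\lambda$ to $\mu$ and $\nu$.
Then $\KL(\mu\|\nu) \asymp \|T_\mu - T_\nu\|_{H^1(\lambda)}^2$.
\end{proposition}
\begin{proof}
Write $\nu = e^{-V}$, and let $R$ be any bi-Lipschitz bijection with $\det\nabla R > 0$ that pushes $\nu$ to $\mu$.
Since $\mu(R(x))\det\nabla R(x) = \nu(x)$, we have $\KL(\mu\|\nu) = \nu(V\circ R - V - \log\det\nabla R)$.
Integration by parts gives $\nu(\nabla V \cdot (R - x)) = \nu(\tr(\nabla R - I))$, and hence
\begin{align}
\KL(\mu\|\nu) = \nu\big( V\circ R - V - \nabla V\cdot(R - x) \big) + \nu\big( \tr(\nabla R - I) - \log\det\nabla R \big) . \label{eq: identity}
\end{align}
The first term lies between $1/(2\kappa)$ and $\kappa/2$ times $\nu(\|R - x\|^2)$.

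Now take $R = T_\mu \circ T_\nu^{-1}$, so that $\nu(\|R - x\|^2) = \lambda(\|T_\mu - T_\nu\|^2)$.
With $P = \nabla T_\mu$ and $Q = \nabla T_\nu$, the matrix $(\nabla R)\circ T_\nu = PQ^{-1}$ is similar to $Q^{-1/2}PQ^{-1/2}$.
By (F3) its eigenvalues lie in $[\kappa^{-2},\kappa^2]$, where $u - 1 - \log u \asymp (u-1)^2$.
The second term of \eqref{eq: identity} is therefore comparable to $\lambda(\|Q^{-1/2}(P - Q)Q^{-1/2}\|_F^2) \asymp \lambda(\|P - Q\|_F^2)$.
\end{proof}

\begin{proposition}
\label{prop: integrated}
For $\mu,\nu \in \cL_\kappa$ we have $\W(\mu,\nu)^2 \asymp \int_0^1 \KL(\mu_s\|\nu_s) \dd s$.
\end{proposition}
\begin{proof}
Let $\rho(s) := \W(\mu_s,\nu_s)^2$, and let $S$ be the Brenier map from $\mu_s$ to $\nu_s$.
The curves $\mu_s$ and $\nu_s$ solve continuity equations with the Lipschitz velocities $-\frac12\nabla\log\mu_s$ and $-\frac12\nabla\log\nu_s$.
So $\rho$ is absolutely continuous and, by the differentiation formula in Theorem 23.9 of \citet{villani2009}, for almost every $s$,
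\begin{align*}
\rho'(s) & = - \mu_s\big( (x - S)\cdot\nabla\log\mu_s \big) - \nu_s\big( (x - S^{-1})\cdot\nabla\log\nu_s \big) \\
& = - \mu_s\big( \tr[ \nabla S + (\nabla S)^{-1} - 2I ] \big) ,
\end{align*}
where the second line follows by integration by parts.
As $u + u^{-1} - 2 = (u-1)^2/u$, (F2) and (F3) give $-\rho'(s) \asymp \mu_s(\|\nabla S - I\|_F^2)$.
\Cref{prop: sobolev} with $\lambda = \mu_s$ now yields $\KL(\mu_s\|\nu_s) \asymp \rho(s) - \rho'(s)$.
Finally, since $\rho$ is non-increasing, $\int_0^1 (\rho - \rho') \dd s = \int_0^1 \rho \dd s + \rho(0) - \rho(1)$ lies between $\rho(0)$ and $2\rho(0)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: linear}]
Let $X \sim \mu$ and $Z \sim \gamma$ be independent.
For $j \in \{0,1\}$, and a constant $h \in (0,1]$ to be chosen, define the seminorms
$$
|f|_{\mu,j}^2 := \int_0^h s^j B_f(s)^2 \dd s, \qquad B_f(s)^2 := \E\big\| \E[\nabla f(X) \mid X + \sqrt{s}Z] \big\|^2 .
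$$
Write $\mu = e^{-U}$ and $\nu = e^{-V}$, and take $f := \log(\mu/\nu) = V - U$.
Put
$$
K(s) := \KL(\mu_s\|\nu_s), \qquad A(s)^2 := \mu_s\big(\|\nabla\log(\mu_s/\nu_s)\|^2\big) .
$$
De Bruijn's identity states that $K' = -A^2/2$.
By (F1) and (F2), $K \leq \frac{\kappa+1}{2}A^2$ on $(0,1]$, and therefore
\begin{align}
K(s') \leq e^{-(s'-s)/(\kappa+1)} K(s), \qquad 0 \leq s \leq s' \leq 1 . \label{eq: decay}
\end{align}

\vspace{5pt}
\noindent\textit{Step 1: Comparison of $A$ and $B_f$.}
Fix $s \in (0,1]$.
Let $\mu^y$ be the law of $X$ given that $Y := X + \sqrt{s}Z$ equals $y$, and define $\nu^y$ in the same way from $\nu$.
Differentiating the convolutions gives $\nabla\log\mu_s(y) = -\mu^y(\nabla U)$ and $\nabla\log\nu_s(y) = -\nu^y(\nabla V)$.
Thus
$$
\nabla\log(\mu_s/\nu_s)(y) - \mu^y(\nabla f) = \nu^y(\nabla V) - \mu^y(\nabla V) .
$$
Since $\Lip(\nabla V) \leq \kappa$, it follows that $|A(s) - B_f(s)|^2 \leq \kappa^2 \int \W(\mu^y,\nu^y)^2 \dd\mu_s(y)$.

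After dilation by $s^{-1/2}$, both $\mu^y$ and $\nu^y$ belong to $\cL_{\kappa+1}$.
\Cref{prop: integrated} therefore gives
$$
\W(\mu^y,\nu^y)^2 \leq C \int_0^s \KL\big( (\mu^y)_u \,\|\, (\nu^y)_u \big) \dd u .
$$
Here $(\mu^y)_u$ is the conditional law, given $Y = y$, of a second observation $Y' = X + \sqrt{u}Z'$ with independent noise.
By the chain rule, the $\mu_s$-average of the integrand is at most the divergence between the laws of $(Y,Y')$ under $X \sim \mu$ and $X \sim \nu$.
The statistic $(uY + sY')/(s+u)$ is sufficient for $X$ and has noise variance $su/(s+u) \geq u/2$, so this divergence is $K(su/(s+u)) \leq K(u/2)$.
Using also $\int_0^s K(u) \dd u = sK(s) + \frac12\int_0^s uA(u)^2 \dd u$, we arrive at
\begin{align}
|A(s) - B_f(s)|^2 \leq C\int_0^s K(u) \dd u \leq C_1 \left( sA(s)^2 + \int_0^s uA(u)^2 \dd u \right) , \label{eq: volterra}
\end{align}
where $C_1 \geq 1$ depends only on $\kappa$.

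\vspace{5pt}
\noindent\textit{Step 2: Absorbing the error.}
Multiply \eqref{eq: volterra} by $s^j$ and integrate, to obtain
$$
\int_0^h s^j |A - B_f|^2 \dd s \leq 2C_1 h \int_0^h s^j A^2 \dd s, \qquad j \in \{0,1\} .
$$
Choose $h := 1/(8C_1)$.
Minkowski's inequality then shows that $|f|_{\mu,j}^2 \asymp \int_0^h s^j A^2 \dd s$.

\vspace{5pt}
\noindent\textit{Step 3: The two equivalences.}
We have $\int_0^h sA^2 \dd s = 2\int_0^h (K(s) - K(h)) \dd s$.
By \eqref{eq: decay}, $K(s) - K(h) \geq cK(s)$ for $s \leq h/2$.
As $K$ is non-increasing, the integral is comparable to $\int_0^1 K \dd s$, and hence to $\W(\mu,\nu)^2$ by \Cref{prop: integrated}.
This proves the first equivalence, with $|\cdot|_\mu := |\cdot|_{\mu,1}$.

Similarly $\int_0^h A^2 \dd s = 2(K(0) - K(h)) \asymp K(0)$, so $\KL(\mu\|\nu) \asymp |f|_{\mu,0}^2$.
Apply this with $\nu$ replaced by the density proportional to $\mu e^{-bf} = \mu^{1-b}\nu^b$, which is in $\cL_\kappa$ for $b \in (0,1]$.
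The result is
$$
\log\mu\big( e^{-b(f - \mu(f))} \big) \asymp b^2 |f|_{\mu,0}^2 ,
$$
uniformly in $b$.
Since $f$ has at most quadratic growth, the left side is $\frac12 b^2\Var_\mu(f) + o(b^2)$ as $b \to 0$.
Therefore $\Var_\mu(f) \asymp |f|_{\mu,0}^2 \asymp \KL(\mu\|\nu)$.
\end{proof}

\begin{proof}[Proof of \Cref{prop: reverse}]
Let $R_s$ be the flow of the velocity $-\frac12\nabla\log\mu_s$, which pushes $\mu$ to $\mu_s$ \citep[compare][]{kim2012}.
By (F2), $\Lip(R_s - x) \leq e^{\kappa s/2} - 1 \leq \kappa s$ for $s \leq s_0 := 1/(2\kappa)$.
Also $\mu_s(\|\nabla\log\mu_s\|^2) = \mu_s(-\Delta\log\mu_s) \leq \kappa d$, which gives $\mu(\|R_s - x\|^2) \leq \kappa d s^2/4$.
For any matrix with $\|H\| \leq 1/2$, the logarithmic series gives $|\tr H - \log\det(I + H)| \leq d\|H\|^2$.
Substituting into \eqref{eq: identity} yields $\KL(\mu_s\|\mu) \leq Cds^2$, and the same holds for $\nu$.

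Joint convexity of $\KL$, applied to an optimal coupling of $\mu$ and $\nu$, gives $\KL(\mu_s\|\nu_s) \leq W^2/(2s)$, where $W := \W(\mu,\nu)$.
By \Cref{prop: sobolev} with $\lambda = \gamma$ and the triangle inequality in $H^1(\gamma)$,
$$
\KL(\mu\|\nu) \leq C\big\{ \KL(\mu_s\|\mu) + \KL(\mu_s\|\nu_s) + \KL(\nu_s\|\nu) \big\} \leq C\big( ds^2 + W^2/s \big) .
$$
Since $W^2 \leq 8\kappa d$, we may take $s = s_0 (W^2/(8\kappa d))^{1/3}$.
\end{proof}

\begin{proof}[Proof of \Cref{prop: learn}]
We construct a net, derive test functions from it, and match their empirical means.

\vspace{5pt}
\noindent\textit{Step 1: A net.}
Let $\mathcal{A} \subseteq \cC_\kappa$ have $\W$-diameter at most $r$, where $r \geq \eta$.
Fix $\nu_0 \in \mathcal{A}$ and set $u_\nu := T_\nu - T_{\nu_0}$, using Brenier maps from $\gamma$.
By \Cref{prop: reverse,prop: sobolev}, every $\nu \in \mathcal{A}$ satisfies
$$
\|u_\nu\|_{H^1(\gamma)}^2 \leq Cd^{1/3}r^{4/3} \leq (k+1)r^2/64 ,
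$$
where $k := \lceil C_2(d/\eta^2)^{1/3} \rceil$ for a large enough constant $C_2$.
Let $P_k$ be the orthogonal projection in $L^2(\gamma)$ onto polynomial vector fields of degree at most $k$, a space of dimension at most $(d+1)^{k+1}$.
Expansion in Hermite polynomials gives
$$
\|u_\nu - P_k u_\nu\|_{L^2(\gamma)}^2 \leq \gamma(\|\nabla u_\nu\|_F^2)/(k+1) \leq (r/8)^2 .
$$
The fields $P_k u_\nu$ lie in a ball of radius $\sqrt{k+1}\,r/8$, which can be covered by $(1 + 2\sqrt{k+1})^{(d+1)^{k+1}}$ balls of radius $r/8$.
Since $\W(\nu,\nu') \leq \|u_\nu - u_{\nu'}\|_{L^2(\gamma)}$, this divides $\mathcal{A}$ into at most that many sets of diameter at most $r/2$.
Start from $\mathcal{A} = \cC_\kappa$ and $r = \sqrt{8\kappa d}$, and repeat at most $C\log(2d/\eta^2)$ times.
This produces an $\eta$-net of $\cC_\kappa$ whose cardinality $N$ satisfies $\log N \leq e^{C\ell(\eta)}$.

\vspace{5pt}
\noindent\textit{Step 2: Test functions.}
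For an ordered pair $(\lambda',\nu')$ in the net, let $S = \nabla\psi$ be the Brenier map from $\lambda'$ to $\nu'$, with $\psi(0) = 0$, and put $\phi := \|x\|^2 - 2\psi$.
Let $\cF$ consist of these functions and the constant $1$, and write $\|\lambda - \nu\|_\cF := \max_{\phi \in \cF}|\lambda(\phi) - \nu(\phi)|$.
By (F3) and the second moment bound, $\Lip(\nabla\phi) \leq C$ and $\|S(0)\| \leq C\sqrt{d}$.
Hence $|\phi| \leq C(d + \|x\|^2)$.

Put $W' := \W(\lambda',\nu')$.
Convexity of $\psi$ gives $\phi(x) - \phi(S(x)) \geq \|S(x) - x\|^2$, so $\lambda'(\phi) - \nu'(\phi) \geq W'^2$.
The gradient $\nabla\phi = 2(x - S)$ has norm $2W'$ in $L^2(\lambda')$ and, being Lipschitz, norm at most $CW'$ in $L^2(\nu')$.
Given $\lambda,\nu \in \cC_\kappa$, choose $\lambda'$ and $\nu'$ in the net within $\eta$ of them.
Taylor expansion along optimal couplings shows that $\lambda(\phi) - \nu(\phi) \geq W'^2 - CW'\eta - C\eta^2$.
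As $\W(\lambda,\nu) \leq W' + 2\eta$, we deduce
\begin{align}
\W(\lambda,\nu)^2 \leq C\eta^2 + C\|\lambda - \nu\|_\cF . \label{eq: moments}
\end{align}
Fix a $\W$-dense sequence in $\cC_\kappa$, and let $\Pi_{\kappa,\eta}\hat{\mu}$ be its first member $\nu$ for which $\|\nu - \hat{\mu}\|_\cF$ is within $\eta^2$ of the infimum over $\cC_\kappa$.
Then \eqref{eq: moments} gives $\W(\Pi_{\kappa,\eta}\hat{\mu},\mu)^2 \leq C\eta^2 + C\|\hat{\mu} - \mu\|_\cF$.

\vspace{5pt}
\noindent\textit{Step 3: Sampling error.}
By Cauchy--Schwarz, the functions $w\phi$ have a common envelope whose $L^2(\pi)$ norm is at most $Cde^{M/4}$.
Symmetrisation and the maximal inequality for finitely many Rademacher sums give
$$
\E\max_{\phi \in \cF}\left| \frac1n\sum_{i=1}^n w(x_i)\phi(x_i) - \mu(\phi) \right| \leq Cde^{M/4}\sqrt{\frac{\log(2|\cF|)}{n}} \leq \frac{e^{C(\ell(\eta) + M)}}{\sqrt{n}} .
$$
Note that $\log(2d/\eta^2) \leq C\ell(\eta)$.
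By Markov's inequality and the assumption on $n$, the maximum is at most $\eta^2/(2d) \leq 1/2$ with probability at least $1 - n^{-1/4}$.
Since $1 \in \cF$ and $|\mu(\phi)| \leq Cd$, normalising the weights then gives $\|\hat{\mu} - \mu\|_\cF \leq C\eta^2$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: threshold}(i)]
Condition on a first block for which \eqref{eq: surrogate} holds with $\eta^2 = \log d$, so that $\KL(q\|\pi) \leq C\Lambda$.
Put $w := q/\pi$ and $\beta := 1/(2\kappa^2)$.
Since $\Lip(\nabla\log w) \leq \kappa$, \eqref{eq: mgf} and \Cref{thm: linear} give
$$
\log q(w^\beta) \leq \beta\,\KL(q\|\pi) + C\,\Var_q(\log w) \leq C\Lambda .
$$
The left side of \eqref{eq: estimator} is a positive multiple of $\Psi_n(\theta - \vartheta)$, where $\Psi_n(u)$ is the average of $w\bar{t}e^{u\bar{t}}$ over the second block.
The function $\Psi_n$ is continuous, is either strictly increasing or identically zero, and has mean $\Psi(u) := q(\bar{t}e^{u\bar{t}})$.
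We have $\Psi(0) = 0$ and $\Psi'(0) \geq v_0$, while $|\Psi''| \leq C$ on $[-1,1]$ by (F1).
Hence $\Psi(u) \geq v_0u/2$ and $\Psi(-u) \leq -v_0u/2$ for $0 < u \leq c$.

Let $r := 1 + \beta/2 \in (1,2)$.
For $|u| \leq 1$, Cauchy--Schwarz and (F1) give
$$
\pi\big( |w\bar{t}e^{u\bar{t}}|^r \big) = q\big( w^{\beta/2}|\bar{t}e^{u\bar{t}}|^r \big) \leq Cq(w^\beta)^{1/2} \leq e^{C\Lambda} .
$$
Independent centred variables satisfy $\E|\sum_i Y_i|^r \leq 2\sum_i\E|Y_i|^r$ \citep{vonbahr1965}.
Thus $\E|\Psi_n(u) - \Psi(u)|^r \leq e^{C\Lambda}n^{-\beta/2} \leq n^{-\beta/4}$ once $\log n$ is a large enough multiple of $\Lambda$.
Take $u := n^{-\beta/16}$.
By Markov's inequality, $\Psi_n(-u) < 0 < \Psi_n(u)$ with probability at least $1 - Cn^{-\beta/8}$.
On this event \eqref{eq: estimator} has a unique root, and $|\hat{\theta} - \theta| < u$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: discrepancy} and \Cref{prop: composite}]
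Multiplying $\tilde{p}$ by a constant changes none of $q$, $\hat{v}$ and $\hat{\mu}$.
Condition on a first block for which \eqref{eq: surrogate} holds.
Put $f := \log(q/\tilde{p})$, $v := \Var_\pi(f)$ and $W := \W(\pi,p)$.
By \Cref{thm: linear} and \Cref{prop: reverse},
\begin{align}
v \leq 2\Var_\pi(\log(\pi/p)) + 2\Var_\pi(\log(\pi/q)) \leq CL\big\{ 1 + (W/\eta)^{4/3} \big\} . \label{eq: variance}
\end{align}
Any $e^{-V} \in \cC_\kappa$ has $\|\nabla V(0)\| \leq C\sqrt{d}$, because $\nabla V$ is Lipschitz and has mean zero.
Therefore $|f - f(0)| \leq C(d + \|x\|^2)$, and $\hat{v}$ has variance at most $Cd^4/n$.
By Chebyshev's inequality, $|\hat{v} - v| \leq L/2$ with probability at least $1 - n^{-1/4}$.
Condition also on a second block with this property.

Now $a^2v \leq L$ and $\Lip(4a\nabla f) \leq 1/(2\kappa)$.
The distribution $\bar{\pi} \propto \pi e^{af}$ is in $\cL_{2\kappa}$, and (F1) and \eqref{eq: mgf} give $\W(\pi,\bar{\pi})^2 \leq C\,\KL(\pi\|\bar{\pi}) \leq CL \leq Cd$.
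So $\bar{\pi} \in \cC_{\kappa'}$ for some $\kappa' \geq 2\kappa$ depending only on $\kappa$, which we now fix.
Jensen's inequality and \eqref{eq: mgf} give
$$
\pi\big( (\bar{\pi}/\pi)^4 \big) \leq \pi\big( e^{4a(f - \pi(f))} \big) \leq e^{CL} .
$$
Since $\eta \leq 1$, we have $L \leq C\ell(\eta)$.
\Cref{prop: learn} thus applies to the third block, and gives $|a\mathrm{D}_n - \W(\bar{\pi},q)| \leq C\eta$ with probability at least $1 - Cn^{-1/4}$.
Combining this with \eqref{eq: surrogate} and with \eqref{eq: control} for the class $\cL_{\kappa'}$,
$$
cW - C\eta/a \leq \mathrm{D}_n \leq CW + C\eta/a .
$$
By \eqref{eq: variance}, $\eta/a \leq C(\eta + \eta^{1/3}W^{2/3})$.
Young's inequality gives $\eta^{1/3}W^{2/3} \leq \zeta W + \zeta^{-2}\eta$ for each $\zeta > 0$.
Taking $\zeta$ to be a small constant yields $cW - C\eta \leq \mathrm{D}_n \leq CW + C\eta$, with constants that do not depend on $c_0$.
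The theorem follows on choosing $c_0$ so that $C\eta \leq \varepsilon$.

For \Cref{prop: composite}, a union bound makes these inequalities hold for all $\vartheta \in \Theta$ at once.
Minimising over $\vartheta$ gives the first claim, and $c\,\W(\pi,p_{\hat{\vartheta}}) - \varepsilon \leq \mathrm{D}_n(\hat{\vartheta})$ gives the second.
\end{proof}

It remains to prove the lower bound.
The idea is to perturb $\log\gamma$ by a random field whose values at the sample points look like independent noise.
Samples land where the field is far in its upper tail, and that tail can be deformed so as to cancel the factor $e^{\theta t}$ exactly.
Three ingredients are needed, and in all three the constants are absolute.
The first concerns the pure $k$-spin field of spherical spin glass theory.

\begin{proposition}
\label{prop: field}
Let $k := \lceil (d/\log d)^{1/3} \rceil$ and $r := \frac14\sqrt{d/k}$.
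Let $J \in (\R^d)^{\otimes k}$ have independent standard normal entries, and put $G(x) := \langle J, (x/\|x\|)^{\otimes k} \rangle$ for $x \neq 0$, so that $G(x) \sim \cN(0,1)$.
For large $d$ and a suitable constant $C_3$, the following hold.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $y_1,\dots,y_N \sim \gamma$ are independent of each other and of $J$, then the law of $(y_i,G(y_i))_{i=1}^N$ is within total variation distance $2Ne^{-\Lambda/4}$ of $(\gamma\otimes\cN(0,1))^{\otimes N}$.
\item Let $E$ be the set of $x$ with $\|x\| \geq \sqrt{d}/2$ such that, throughout the closed ball $B(x,r)$,
$$
|G| \leq C_3\sqrt{d}, \qquad \|\nabla G\| \leq C_3\sqrt{k}, \qquad \|\nabla^2 G\| \leq C_3 k/\sqrt{d} .
$$
Then $\E\,\gamma(\R^d\setminus E) \leq e^{-cd}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Given the $y_i$, the values $G(y_i)$ are Gaussian with covariance $\Sigma_{ij} = (y_i\cdot y_j/(\|y_i\|\|y_j\|))^k$.
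The total variation distance from $\cN(0,\Sigma)$ to $\cN(0,I)$ is at most $2\|\Sigma - I\|_F$.
This follows from Pinsker's inequality if $\|\Sigma - I\|_F \leq 1/2$, and is trivial otherwise.
For $i \neq j$,
$$
\E\,\Sigma_{ij}^2 = \prod_{l=0}^{k-1}\frac{2l+1}{d+2l} \leq (2k/d)^k \leq d^{-k/2} \leq e^{-\Lambda/2} ,
$$
so $\E\|\Sigma - I\|_F \leq Ne^{-\Lambda/4}$.

(b) Since $\gamma(\|x\| < \sqrt{d}/2) \leq e^{-cd}$, it suffices to show that $\Prob(x \notin E) \leq e^{-d}$ for each fixed $x$ with $\|x\| \geq \sqrt{d}/2$.
Let $z := x/\|x\|$, and for $x' \in B(x,r)$ put $\xi := \sqrt{k}\,(x'/(x'\cdot z) - z) \in z^\perp$.
As $x'\cdot z \geq \sqrt{d}/4$, we have $\|\xi\| \leq 1$, and the first two derivatives of $x' \mapsto \xi$ have norms at most $C\sqrt{k/d}$ and $C\sqrt{k}/d$.
In these coordinates,
$$
G(x') = P(\xi)\,(1 + \|\xi\|^2/k)^{-k/2}, \qquad P(\xi) := \langle J, (z + \xi/\sqrt{k})^{\otimes k} \rangle .
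$$
The second factor and its first two derivatives are bounded by $C$ on the unit ball.

The process $P$ on $z^\perp$ has covariance $(1 + \xi\cdot\xi'/k)^k$.
It therefore has the law of $\sum_{j=0}^k c_j\langle J_j,\xi^{\otimes j}\rangle$, where the $J_j$ are independent standard Gaussian tensors on $z^\perp$ and $c_j^2 = \binom{k}{j}k^{-j} \leq 1/j!$.
Let $\|J_j\|$ be the norm of $J_j$ as a multilinear form.
On the unit ball, this sum and its first two derivatives are bounded by
$$
H := \sum_{j=0}^k (j+1)^2\|J_j\|/\sqrt{j!} .
$$
For $j \geq 1$, a $1/(2j)$-net of the sphere in each argument bounds $\|J_j\|$ by twice the maximum of at most $(4j+1)^{jd}$ standard normal variables.
Thus $\E\|J_j\| \leq Cj\sqrt{d}$, and $\E H \leq C\sqrt{d}$.
Moreover $H$ is a Lipschitz function of the Gaussian entries, with constant at most $(\sum_j (j+1)^4/j!)^{1/2}$.
By Gaussian concentration, $H \leq C\sqrt{d}$ with probability at least $1 - e^{-d}$.
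The three bounds then follow from the chain rule.
\end{proof}

The second ingredient multiplies the upper tail of a normal distribution by a prescribed factor.
Write $\varphi$ and $\bar{\Phi}$ for the standard normal density and upper tail function.

\begin{proposition}
\label{prop: tail}
For all large $\sigma$ there is a smooth function $F : \R\times[-2,2] \to \R$ with these properties.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $F(u,\tau) = u$ for $u \leq \sigma/4$ and, with subscripts denoting partial derivatives,
$$
|F_u| \leq C, \quad |F - u| + |F_\tau| \leq C\sigma^{-1}, \quad |F_{u\tau}| \leq C\sigma^{-2}, \quad |F_{uu}| + |F_{\tau\tau}| \leq C\sigma^{-3} .
$$
\item If $U \sim \cN(0,1)$, then $F(U,\tau)$ has density $e^{-\tau}\varphi(z)$ on $z \geq 2\sigma/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
The Mills ratio $M(u) := \bar{\Phi}(u)/\varphi(u) = \int_0^\infty e^{-us - s^2/2} \dd s$ satisfies $|M^{(j)}(u)| \leq j!\,u^{-1-j}$ for $u > 0$.
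Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.
Then $b(u) := \chi(u/\sigma)M(u)$ satisfies $|b^{(j)}| \leq C\sigma^{-1-j}$ for $j \leq 2$.
Define $F$ by $F_\tau = -b(F)$ and $F(u,0) = u$.
Part (a) follows from this equation and
$$
F_u = e^{-\int_0^\tau b'(F)}, \quad F_{uu} = -F_u\int_0^\tau b''(F)F_u, \quad F_{u\tau} = -b'(F)F_u, \quad F_{\tau\tau} = b'(F)b(F) ,
$$
where the integrals are taken along the trajectory.

Each $F(\cdot,\tau)$ is an increasing bijection.
If $z = F(u,\tau) \geq 2\sigma/3$, the trajectory from $u$ to $z$ stays in $[\sigma/2,\infty)$, where $\partial_\tau\log\bar{\Phi}(F) = b(F)/M(F) = 1$.
Hence $\Prob(F(U,\tau) > z) = \bar{\Phi}(u) = e^{-\tau}\bar{\Phi}(z)$, which proves (b).
\end{proof}

The third ingredient is the dimension-free form of Whitney's extension theorem.

\begin{proposition}
\label{prop: whitney}
Let $D \subseteq \R^d$, $g : D \to \R$ and $g' : D \to \R^d$ satisfy, for all $x,y \in D$,
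$$
|g(y) - g(x) - g'(x)\cdot(y - x)| \leq K\|x - y\|^2, \qquad \|g'(x) - g'(y)\| \leq K\|x - y\| .
$$
Then there is a function $\tilde{g} : \R^d \to \R$ with $(\tilde{g},\nabla\tilde{g}) = (g,g')$ on $D$ and $\Lip(\nabla\tilde{g}) \leq CK$.
\end{proposition}
\begin{proof}
The result is due to \citet{wells1973} and \citet{legruyer2009}, and holds in every Hilbert space.
We use the extension of \citet{azagra2018}, which is given by explicit infima and so depends (universally) measurably on $J$ in the application below.
\end{proof}

\begin{proof}[Proof of \Cref{thm: threshold}(ii) and \Cref{rem: side}]
Let $\alpha \in (0,1/8]$ be a constant, to be chosen in terms of $\kappa$, and set $\theta_0 := \alpha$ and $\sigma := \alpha\sqrt{\Lambda}$.
In this proof $C$ is absolute, and $d$ is large in terms of $\alpha$.
Fix $|\theta| \leq \theta_* \leq \alpha$.
Adding a constant to $t$ leaves the family unchanged, so we may assume $\gamma(t) = 0$.
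In the bounded case $|\theta t| \leq 2\alpha < 1$, and otherwise $|\theta| \leq \Lambda^{-1/2}$.
In either case, Gaussian concentration gives
\begin{align}
\gamma(|\theta t| > 1) \leq 2e^{-\Lambda/2}, \qquad \gamma(e^{\pm4\theta t}) \leq C . \label{eq: tails}
\end{align}

\vspace{5pt}
\noindent\textit{Step 1: The random model.}
Fix a smooth function $\chi_0 : \R \to [-2,2]$ that is the identity on $[-1,1]$ and has bounded first and second derivatives.
With $G$, $E$, $k$ and $r$ as in \Cref{prop: field}, define
$$
\tau(x) := \chi_0(\theta t(x)), \qquad g(x) := \sigma F(G(x),\tau(x)) .
$$
Then $\|\nabla\tau\| + \|\nabla^2\tau\| \leq C\alpha$, and
$$
\nabla^2 g = \sigma\big[ F_u\nabla^2G + F_{uu}\nabla G\nabla G^\top + F_{u\tau}(\nabla G\nabla\tau^\top + \nabla\tau\nabla G^\top) + F_{\tau\tau}\nabla\tau\nabla\tau^\top + F_\tau\nabla^2\tau \big] .
$$
Our choices give $\sigma k/\sqrt{d} \leq 2\alpha$ and $k/\sigma^2 \leq 2/(\alpha^2\log d) \to 0$.
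On every ball $B(x,r)$ with $x \in E$, \Cref{prop: tail}(a) therefore yields
\begin{gather*}
|g| \leq C\sigma\sqrt{d} \leq C\alpha r^2, \qquad \|\nabla g\| \leq C\sigma\sqrt{k} \leq C\alpha r, \\
\|\nabla^2g\| \leq C\left( \frac{\sigma k}{\sqrt{d}} + \frac{k}{\sigma^2} + \frac{\sqrt{k}}{\sigma} + \alpha \right) \leq C\alpha .
\end{gather*}
Let $E'$ be the set of points at distance at least $r$ from $E$.
Prescribe the values $(g,\nabla g)$ on $E$ and $(0,0)$ on $E'$.
The hypotheses of \Cref{prop: whitney} hold on $E \cup E'$ with $K = C\alpha$.
Indeed, two points at distance less than $r$ either both lie in $E'$, or both lie in $E$, where the Hessian bound applies.
For points at distance at least $r$, the bounds on $|g|$ and $\|\nabla g\|$ suffice.
Every point is in $E'$ or within distance $r$ of $E$, so the extension satisfies, on all of $\R^d$,
\begin{align}
\Lip(\nabla\tilde{g}) \leq C\alpha, \qquad \|\nabla\tilde{g}\| \leq C\alpha r, \qquad |\tilde{g}| \leq C\alpha r^2 \leq Cd/k . \label{eq: extension}
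\end{align}

Put $\tilde{p} := \gamma e^{\tilde{g}}$, and choose $\alpha$ so small that $\Lip(\nabla\tilde{g}) + \alpha \leq 1 - 1/\kappa$.
Then $p_0,p_\theta \in \cL_\kappa$.
Integration by parts shows that the mean of $p_\theta$ is $p_\theta(\nabla\tilde{g} + \theta\nabla t)$, which has norm at most $\sqrt{d}$, and likewise for $p_0$.
Thus $(\tilde{p},\theta) \in \mathcal{M}$ for every $J$.
The ball $\|x\| \leq \sqrt{d}/4$ is contained in $E'$, so $\tilde{p} = \gamma$ there.
Including the side information, the data are equivalent to $n$ pairs $(x,\tilde{g}(x))$ with $x \sim p_\theta$ and $n$ pairs $(y,\tilde{g}(y))$ with $y \sim \gamma$.

\vspace{5pt}
\noindent\textit{Step 2: Idealised data.}
Replace the field by independent noise.
Let $\lambda := \gamma\otimes\cN(0,1)$ and
$$
\omega(x,u) := \exp\{ \sigma F(u,\tau(x)) + \theta t(x) \} .
$$
The idealised data consist of $2n$ independent pairs $(x,\sigma z)$ with $z := F(u,\tau(x))$.
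For the first $n$ pairs $(x,u)$ has law proportional to $\omega\lambda$, and for the other $n$ it has law $\lambda$.

Let $\Omega := \{(x,z) : |\theta t(x)| \leq 1, \ z \geq 2\sigma/3\}$.
On $\Omega$ we have $\tau = \theta t$.
By \Cref{prop: tail}(b), the density of $(x,z)$ under the measure $e^{-\sigma^2/2}\omega\lambda$ is, on $\Omega$,
\begin{align}
\gamma(x) \cdot e^{-\theta t(x)}\varphi(z) \cdot e^{\sigma z + \theta t(x) - \sigma^2/2} = \gamma(x)\varphi(z - \sigma) , \label{eq: cancel}
\end{align}
in which $\theta$ has cancelled.
Outside $\Omega$, either $|\theta t| > 1$ or $u < 3\sigma/4$.
Since $e^{-\sigma^2/2}\omega(x,u)\varphi(u) \leq Ce^{\theta t(x)}\varphi(u - \sigma)$, Cauchy--Schwarz and \eqref{eq: tails} bound the mass outside $\Omega$ by $C(e^{-\Lambda/4} + e^{-\sigma^2/32}) \leq Ce^{-\sigma^2/32}$.
The same bound holds for the probability density on the right of \eqref{eq: cancel}.
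After normalisation, each of the first $n$ pairs is therefore within $Ce^{-\sigma^2/32}$ of $\gamma\otimes\cN(\sigma^2,\sigma^2)$ in total variation.
For each of the other pairs, $z = u$ unless $u > \sigma/4$.
The idealised data are thus within $Cne^{-\sigma^2/32}$ of
$$
Q := \big( \gamma\otimes\cN(\sigma^2,\sigma^2) \big)^{\otimes n} \otimes \big( \gamma\otimes\cN(0,\sigma^2) \big)^{\otimes n} ,
$$
which does not depend on $\theta$.

\vspace{5pt}
\noindent\textit{Step 3: Comparison with the true data.}
Both data sets can be simulated approximately by one resampling algorithm.
Suppose that $m$ independent points are drawn from a distribution $\nu$, and that one is selected with probability proportional to a positive weight $w$.
The law of the selected point is within total variation distance
\begin{align}
\big\{ \nu(w^2)\,\nu(w^{-2}) / m \big\}^{1/2} \label{eq: resample}
\end{align}
of $w\nu/\nu(w)$.
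To see this, rescale so that $\nu(w) = 1$, whence $\nu(w^{-2}) \geq 1$ by Jensen's inequality.
Replacing the denominator $\sum_i w_i$ of the selection probabilities by $m$ gives exactly $w\nu$, and changes the probability of any event by at most $\E|1 - m^{-1}\sum_i w_i| \leq (\nu(w^2)/m)^{1/2}$.

Let $m := \lceil e^{\Lambda/8} \rceil$ and $N := n(m+1)$.
The algorithm receives $N$ pairs $(y,u)$.
From each of $n$ batches of size $m$ it selects one pair with probability proportional to $\omega$, and it keeps the remaining $n$ pairs.
It reports $(y,\sigma F(u,\tau(y)))$ for these $2n$ pairs.

First give it the input $\lambda^{\otimes N}$.
Since $|\sigma F - \sigma u| \leq C$, we have $\lambda(\omega^{\pm2}) \leq Ce^{2\sigma^2}$.
By \eqref{eq: resample}, the output is within $Cne^{2\sigma^2}m^{-1/2}$ of the idealised data.

Next give it the input $(y_i,G(y_i))_{i=1}^N$, with independent $y_i \sim \gamma$.
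By \Cref{prop: field}(b), all $y_i$ lie in $E$ except with probability $Ne^{-cd}$.
In that case the algorithm resamples with the weight $\tilde{\omega} := e^{\tilde{g} + \theta t} \propto p_\theta/\gamma$ and reports $(y,\tilde{g}(y))$.
Splitting the integral over $E$ and its complement, and using \eqref{eq: tails} and \eqref{eq: extension},
$$
\E\,\gamma(\tilde{\omega}^{\pm2}) \leq \lambda(\omega^{\pm2}) + Ce^{Cd/k}\big\{ \E\,\gamma(\R^d\setminus E) \big\}^{1/2} \leq Ce^{2\sigma^2} ,
$$
because $k \to \infty$.
Apply \eqref{eq: resample} conditionally on $J$, and average using Cauchy--Schwarz.
The output is then within $Ne^{-cd} + Cne^{2\sigma^2}m^{-1/2}$ of the marginal law of the true data.

By \Cref{prop: field}(a), the two inputs, and hence the two outputs, are within $2Ne^{-\Lambda/4}$ of each other.
The total variation distance from the law of the true data to $Q$ is therefore at most
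$$
Cne^{-\sigma^2/32} + Cne^{2\sigma^2}m^{-1/2} + Ne^{-cd} + 2Ne^{-\Lambda/4} \;\leq\; Cne^{-\alpha^2\Lambda/32} ,
$$
where we used $2\sigma^2 \leq \Lambda/32$.
This is at most $e^{-c\Lambda}$ when $\log n \leq c\Lambda$ and $c \leq \alpha^2/100$.

In particular, the laws of the data for $\theta = 0$ and $\theta = \theta_*$ are within $2e^{-c\Lambda}$ of each other, which gives the bound for tests.
The bound for an estimator $\check{\theta}$ follows from the test that rejects when $\check{\theta} \geq \theta_*/2$.
\end{proof}

\end{document}
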